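\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{Critical Sampling of Bandlimited Graph Signals from Local Measurements: A Fourth-Power Law in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of measurements needed for stable recovery is a basic quantity in graph signal processing. In this paper, we consider measurements supported in balls of radius $r$ on a weighted undirected graph of Assouad--Nagata dimension at most $D$. We show that $k+C\Delta+Ck/(\gamma r)^4$ of them sample the $k$-bandlimited signals almost isometrically whenever $0<\gamma\le1$ and $r\ge C/\gamma$. Here $\Delta$ counts the normalized frequencies less than $\gamma$ above the band, and $C$ depends only on the dimension parameters and the distortion. The last term is absent for $D\le3$. In particular, on every planar graph with a frequency gap $\gamma$ above the band, exactly $k$ measurements of radius $O(1/\gamma)$ suffice. We also show that the exponent four is optimal for $D\ge4$, and that the dimension assumption cannot be removed. The upper bound is an existence result, with a constant that is not explicit.
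\end{abstract}

\section{Introduction}
Data on sensor networks, meshes and images are naturally modeled as signals on graphs. An agent in such a network usually has access only to a neighborhood of bounded size, however large the network is \cite{CJS}. A sampling theory for these signals should therefore account for the range of the measurements as well as for their number.

Sampling of $k$-bandlimited graph signals has been studied extensively since \cite{Pes}. Some set of $k$ vertices always determines these signals, but the recovery may be badly conditioned. The authors in \cite{Puy} obtained a stable embedding from $O(k\log k)$ random vertices. The barrier method of \cite{BSS}, recently extended in \cite{CDKU}, gives distortion $1+\delta$ with $O(k/\delta^2)$ weighted vertices. With $(1+\varepsilon)k$ vertices, it gives distortion $O(1/\varepsilon)$.

A local measurement is a linear combination of the signal values in a neighborhood. The authors in \cite{WCG} studied reconstruction from such data. The authors in \cite{SXC} took random rows of a polynomial in the Laplacian and proved that $O(k\log k)$ rows suffice for a well-conditioned filter. They also proposed a reordering by geodesic distance to reduce the redundancy of the measurements. This raises the question of how much redundancy locality really forces.

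A related question in solid-state physics concerns localized Wannier bases of a spectral subspace. Such bases exist for gapped real periodic operators in dimension at most three \cite{Pan}. When topology obstructs them in the periodic setting, one can use frames \cite{Kuc} or span only part of the subspace \cite{CV}. Without periodicity, their existence on lattices is studied in \cite{HL,Bols}, and the authors in \cite{LT} gave a qualitative $K$-theoretic obstruction. To our knowledge, this literature does not determine the redundancy as a function of the radius on graphs of finite dimension.

In this paper, we determine its worst-case order under a frequency gap. Our upper bound needs no periodicity, degree bound or gap. The paper is organized as follows. In Section \ref{sec2}, the sampling theorem is stated, see Theorem \ref{main}. In Section \ref{sec3}, its exponent and its dimension threshold are shown to be optimal, see Theorem \ref{lower}. In Section \ref{sec4}, the theorem is applied to several classes of networks. Section \ref{sec5} concludes the paper, and all proofs are given in the Supplementary Material.

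\section{Critical Sampling with Local Measurements}\label{sec2}
In this section, we first define local measurements and the dimension of a graph, and then bound the number of measurements needed for stable sampling.

\subsection{Preliminaries}
Let $\mathcal G$ be a connected undirected graph with positive edge weights and vertex set $\mathcal V$, where $|\mathcal V|=n\ge2$. Its Laplacian ${\bf L}$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let ${\bf U}_k$ contain the first $k$ vectors of an orthonormal eigenbasis, and put ${\bf P}={\bf U}_k{\bf U}_k\T$. The signals in ${\rm span}({\bf U}_k)$ are called \textit{$k$-bandlimited}. The \textit{normalized frequencies} are $\xi_i=\sqrt{\lambda_i/\lambda_n}$, and
\[
\Delta_k(\gamma)=|\{i>k:\ \xi_i<\xi_k+\gamma\}|
\]
counts those just above the band. We write $\|\cdot\|$ for the Euclidean and operator norms.

Let $d$ be the geodesic distance, which counts edges. A real $m\times n$ matrix ${\bf\Psi}$ has \textit{radius $r$} if each of its rows is supported in a ball of radius $r$. It is \textit{$\kappa$-stable} if
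\begin{equation}\label{stable}
\|{\bf\Psi}\|\le\kappa,\qquad \|{\bf\Psi x}\|\ge\|{\bf x}\|\ \text{ for }{\bf x}\in{\rm span}({\bf U}_k).
\end{equation}
The upper bound applies to all signals, so it also controls aliasing. Indeed, for any ${\bf x}\in\mathbb R^n$, the bandlimited least squares fit ${\bf x}^*$ to the data ${\bf\Psi x}+{\bf e}$ satisfies
\[
\|{\bf x}^*-{\bf Px}\|\le\kappa\|{\bf x}-{\bf Px}\|+\|{\bf e}\|.
\]
Let $m_k(r,\kappa)$ be the least number of rows of a $\kappa$-stable matrix of radius $r$. Clearly $m_k(r,\kappa)\ge k$.

A metric space is a \textit{$(D,K)$-space} if, for every scale $s>0$, it has a partition into sets $X_0,\dots,X_D$, each of which splits into \textit{cells} of diameter at most $Ks$ at mutual distances greater than $s$. This means that its Assouad--Nagata dimension is at most $D$ with constant $K$ \cite{LS}.

\subsection{Sampling Theorem}
The following theorem shows that the number of measurements approaches $k$ rapidly under a frequency gap, while the distortion stays close to one.

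\begin{theorem}\label{main}
For all $D$, $K$ and $\delta>0$ there is a constant $C=C(D,K,\delta)$ with the following property. Let $(\mathcal V,d)$ be a $(D,K)$-space, and let $1\le k\le n$, $0<\gamma\le1$ and $r\ge C/\gamma$. Then
\begin{equation}\label{law}
m_k(r,1+\delta)\le k+C\Delta_k(\gamma)+\frac{Ck}{(\gamma r)^4}.
\end{equation}
If $D\le3$, then
\begin{equation}\label{law3}
m_k(r,1+\delta)\le k+C\Delta_k(\gamma).
\end{equation}
The same holds with $d$ replaced by any metric on $\mathcal V$ in which adjacent vertices are at distance at most one.
\end{theorem}

Note that $C$ does not depend on $n$, $k$, the degrees or the weights. If $\lambda_k\ne\lambda_{k+1}$, as assumed in \cite{SXC}, the choice $\gamma=\xi_{k+1}-\xi_k$ gives $\Delta_k(\gamma)=0$. The rows of ${\bf\Psi}$ are adapted to the graph and need not be rows of a polynomial in ${\bf L}$.

\begin{remark}{\rm
The exponent has a geometric explanation. Cut the graph into cells of size $r$. Sampling each cell separately wastes measurements wherever cells meet, and the region where $j+1$ cells meet has relative size $(\gamma r)^{-j}$. The obstruction to removing the waste there lies in the real $K$-group $KO_{-j}(\mathbb R)$, which vanishes for $j=1,2,3$. So only the region where five cells meet has to be paid for.

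These groups also underlie Kitaev's classification of insulators \cite{Kit}, and our use of them follows the Mayer--Vietoris method of \cite{HRY,Yu}. That method gives an equivalence only after auxiliary coordinates are added. We find those coordinates inside the bandlimited space itself. Splitting off a large trivial summand for this purpose is familiar from work on almost commuting matrices \cite{GL}. Here it is done with the Kadison--Singer theorem \cite{MSS}, in the selector form used in \cite{BLo}.}
\end{remark}

\section{Lower Bounds on the Number of Measurements}\label{sec3}
In this section, we show that redundancy can be unavoidable even for unweighted graphs with bounded degree and a constant gap.

\begin{theorem}\label{lower}
There are constants $c,\gamma,K>0$ and two sequences of connected unweighted graphs of bounded degree, with $n\to\infty$ and bandwidths $k\ge cn$ satisfying $\Delta_k(\gamma)=0$, such that the following hold.

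(i) The graphs in the first sequence are $(4,K)$-spaces, and
\[
m_k(r,\kappa)\ge k+\frac{ck}{(\kappa r)^4}
\]
whenever $r,\kappa\ge1$ and $\kappa r\le ck^{1/4}$.

(ii) For each $r\ge1$, all but finitely many graphs in the second sequence satisfy $m_k(r,2)\ge k+ck/r$.
\end{theorem}

By (i), the exponent in \eqref{law} is optimal for every $D\ge4$, and \eqref{law3} fails for $D=4$. On these graphs, sampling with exactly $k$ measurements requires $\kappa r>ck^{1/4}$. By (ii), a degree bound cannot replace the dimension assumption. Both statements apply to every scheme satisfying \eqref{stable}, whether random or deterministic.

The proof attaches to the band an index of the type used in \cite{HL}. The $(m-k)$-dimensional space of linear relations among the measurements must carry the opposite index. A volume estimate in the spirit of Gromov's $K$-area \cite{Gro} then bounds its dimension.

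\section{Examples}\label{sec4}
In this section, we apply Theorem \ref{main} with a fixed $\delta$.

\subsection{Planar and Minor-Free Graphs}
Planar graphs are $(2,K)$-spaces with an absolute $K$ \cite{JL}. The same holds for graphs excluding a fixed minor, with $K$ depending on the minor \cite{Liu}. On all these graphs, if $\lambda_k<\lambda_{k+1}$, then
\begin{equation}\label{crit}
m_k(r,1+\delta)=k\quad\text{for}\quad r\ge\frac{C}{\xi_{k+1}-\xi_k}.
\end{equation}
Without a gap, the choice $\gamma=C/r$ gives
\begin{equation}\label{nogap}
m_k(r,1+\delta)\le k+C\Delta_k(C/r)\quad\text{for}\quad r\ge C.
\end{equation}
Thus only the frequencies within $O(1/r)$ of the band edge contribute to the redundancy.

\subsection{Geometric Graphs and Distributed Networks}
Subsets of $\mathbb R^3$ are $(3,K)$-spaces with an absolute $K$. Hence \eqref{crit} and \eqref{nogap} hold for every sensor network in the plane or in space with unit communication range, where $r$ is now a Euclidean radius. This covers geometric graphs and pixel graphs such as those in \cite{SXC}. A doubling metric space is a $(D,K)$-space with parameters depending only on its doubling constant \cite{LS}. So \eqref{law} applies to the doubling networks considered in \cite{CJS}.

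\section{Conclusion}\label{sec5}
In this paper, we bounded the redundancy forced by local measurements on graphs of bounded Assouad--Nagata dimension. Under a fixed frequency gap, it vanishes beyond a constant radius in dimension at most three, and its worst-case order is $k/r^4$ in every higher dimension. Without a gap, the upper bound has one additional term, which counts the frequencies at the band edge. The proof uses compactness, so it gives neither an explicit constant nor an efficient construction.

\appendix[Supplementary Material]
\subsection{Local Operators}
A \textit{module} over a metric space is a finite set whose elements are assigned locations in the space. Distances between elements are distances between their locations. A matrix indexed by two modules has \textit{width} at most $s$ if its entries vanish on pairs at distance greater than $s$. A matrix with columns indexed by $\mathcal V$ and width at most $r$ has radius $r$.

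We prove Theorem \ref{main} by contradiction, and so work with a sequence of finite $(D,K)$-spaces indexed by $\nu$. Until the end of that proof, a module means a sequence of modules. An \textit{operator} is a bounded sequence of real matrices, with norm $\limsup_\nu\|T_\nu\|$, taken modulo sequences of norm zero. We suppress $\nu$, and statements about individual terms are meant for all large $\nu$. The identity of a module $E$ is $1_E$.

Fix sequences $w>0$ and $\epsilon\ge0$. An operator is \textit{local} if it is a norm limit of operators of width $O(w)$. It is \textit{negligible} if it is a norm limit of operators of rank $O(\epsilon)$. The implied constants may depend on the approximant, but not on $\nu$. Write $T\equiv T'$ if $T-T'$ is negligible. Local operators are closed under sums, products, transposition and continuous functional calculus. Negligible operators form a closed ideal among all operators.

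A \textit{quasi-projection} is a local $g$ with $0\preceq g\preceq1$ and $g^2\equiv g$. For two quasi-projections, write $g\sim g'$ if
\[
v\T v\equiv g,\qquad vv\T\equiv g'
\]
for some local $v$. This is Murray--von Neumann equivalence in the quotient by the negligible operators, so it is transitive and respects direct sums. Replacing $v$ by $v\phi(v\T v)$ with $\phi(t)=\min(1,t^{-1/2})$, we may assume $\|v\|\le1$. These notions refer to the pair $(w,\epsilon)$, and they persist when either sequence is increased.

\begin{lemma}\label{match}
Let $v$ be a local operator from a module $U$ to a module $V$ with $v\T v\equiv1_U$. After deleting $O(\epsilon)$ elements of $U$, there is an injection $U\to V$ that moves locations by $O(w)$.
\end{lemma}
\begin{proof}
Choose $v_0$ of width $O(w)$ and $R$ of rank $O(\epsilon)$ with $\|v_0\T v_0-1-R\|<1/2$. Then $v_0$ is injective on $\ker R$, so it has a nonzero minor of order $|U|-O(\epsilon)$. A nonzero term in the expansion of this minor gives the injection.
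\end{proof}

\begin{lemma}\label{cover}
Let $a\succeq0$ be local and let $\theta>0$. There are a module $V=V_0\sqcup\dots\sqcup V_D$ and local operators $T_j=a^{1/2}\iota_j$ defined on $V_j$ such that, with $T=[T_0,\dots,T_D]$,
\[
T_j\T T_j\succeq\theta,\qquad a-3(D+1)\theta\preceq TT\T\preceq a.
\]
Moreover, $|V|\le(D+1)\operatorname{rank}a$ for any sequence representing $a$. If $a$ is negligible, then $|V|=O(\epsilon)$.
\end{lemma}
\begin{proof}
Choose a symmetric $a_0$ of width at most $s=O(w)$ with $\|a-a_0\|\le\theta$. Take the partition $X_0,\dots,X_D$ at scale $s$, with coordinate projections $\chi_j$. Then $\chi_ja_0\chi_j$ is block diagonal over the cells of $X_j$. Let the columns of $\iota_j$ be orthonormal eigenvectors of these blocks for all eigenvalues above $2\theta$, each located in its cell.

Then $\iota_j$ is local and $\iota_j\T a\iota_j\succeq\theta$, which also gives both bounds on $|V|$. The projection $\pi_j=\chi_j-\iota_j\iota_j\T$ satisfies $\pi_ja\pi_j\preceq3\theta$. Finally,
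\[
a-TT\T=\sum_ja^{1/2}\pi_ja^{1/2},
\]
and each summand is positive with norm at most $3\theta$.
\end{proof}

\subsection{Splitting Off Auxiliary Coordinates}
We use \cite[Theorem 1.4]{MSS} in the following form, obtained by rescaling and adding deterministic vectors. Let $z_i$ be independent, finitely supported random vectors with $\sum_i\mathbb E z_iz_i\T\preceq\alpha$ and $\mathbb E\|z_i\|^2\le\beta$. Then, with positive probability,
\begin{equation}\label{mss}
\Big\|\sum_iz_iz_i\T\Big\|\le(\sqrt\alpha+\sqrt\beta)^2 .
\end{equation}

\begin{lemma}\label{split}
Let $g$ be a quasi-projection for $(w,\epsilon)$, represented by matrices of rank at most $k'$. There are a module $H$ with $|H|\le(D+1)k'$ and a quasi-projection $h$ on $H$ for $(\nu w,\nu\epsilon)$ with the following property. For every integer $N\ge1$ there is a module $E$ such that, for $(\nu w,\nu\epsilon)$,
\begin{equation}\label{absorb}
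g\sim h\oplus1_H^{\oplus N}\oplus1_E .
\end{equation}
\end{lemma}
\begin{proof}
Steps 1--3 refer to $(w,\epsilon)$.

\textit{Step 1: a local frame.} Apply Lemma \ref{cover} to $g$ with $\theta=1/(6(D+1))$. Then $gT\equiv T$ and $TT\T+1-g\succeq1/2$. The local operators
\[
u=T\T(TT\T+1-g)^{-1/2},\qquad v_j=T_j(T_j\T T_j)^{-1/2}
\]
satisfy $\|u\|\le1$ and
\begin{equation}\label{uv}
u\T u\equiv g,\qquad v_j\T v_j=1_{V_j},\qquad gv_j\equiv v_j .
\end{equation}

\textit{Step 2: a well-conditioned subfamily.} Represent $G=T\T T$ by matrices with $0\preceq G\preceq1$ and diagonal entries at least $\theta/2$. Choose a symmetric $G_0$ of width at most $s=O(w)$ with $\|G-G_0\|<\theta/16$. Put $q=\lceil144/\theta^2\rceil$. Take a maximal family of disjoint groups in $V$, each with $q$ elements and diameter at most $2s$. Every ball of radius $s$ then contains fewer than $q$ ungrouped elements.

Let $(z_x)_{x\in V}$ have Gram matrix $1-G$, and pick one vector uniformly and independently from each group. By \eqref{mss} with $\alpha=1/q$ and $\beta=1-\theta/2$, some choice $S'$ of one element per group has a principal submatrix $G_{S'}$ with
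\[
\|1-G_{S'}\|\le1-\theta/2+3/\sqrt q\le1-\theta/4.
\]
Enlarge $S'$ to a set $S$ by adding ungrouped elements one at a time, each at distance greater than $s$ from all elements already chosen, for as long as possible. The restriction of $G_0$ to $S$ is the direct sum of its restriction to $S'$ and a diagonal matrix. Hence $G_S\succeq\theta/8$.

Send each grouped element to the element chosen from its group, and each ungrouped element to an element of $S$ within distance $s$. This map $V\to S$ moves locations by at most $2s$, and its fibers have at most $2q$ elements.

Let $T_S$ consist of the columns of $T$ in $S$. Then $e=T_SG_S^{-1/2}$ is a local isometry with $ge\equiv e$. So
\[
g_1=(1-ee\T)g(1-ee\T)\equiv g-ee\T
\]
is a quasi-projection of rank at most $k'$, and $g\sim g_1\oplus1_S$.

\textit{Step 3: iteration.} Fix $N$ and put $t=2q(D+1)N$. Starting from $g_0=g$, apply Steps 1 and 2 to $g_i$ to obtain $V^i,u^i,v^i_j,S^i$ and $g_{i+1}$. The number $q$ is the same at every stage. Put $H=V^t$ and $h=u^t(u^t)\T$. Then
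\[
g\sim h\oplus1_{E'},\qquad E'=S^0\sqcup\dots\sqcup S^{t-1}.
\]
For $i<t$ we have $g_ig_t\equiv g_t$. By \eqref{uv}, Lemma \ref{match} therefore applies to $u^iv_j^t$, which maps $V^t_j$ to $V^i$. Compose the resulting injections with the map $V^i\to S^i$. After deleting $O(\epsilon)$ elements of $H$, the remaining set $H'$ maps into every $S^i$, with displacement $O(w)$ and fibers of size at most $2q(D+1)$.

Join each $(x,l)\in H'\times\{1,\dots,N\}$ to the $t$ images of $x$. Every element of $E'$ has at most $t$ neighbors in this bipartite graph. By Hall's theorem, $H'\times\{1,\dots,N\}$ injects into $E'$ with displacement $O(w)$. Since $1_{H'}\sim1_H$, we obtain \eqref{absorb} for $(w,\epsilon)$, with $H$ and $h$ depending on $N$.

\textit{Step 4: a diagonal choice.} For each $N$, let a sequence of contractions $v$ implement \eqref{absorb}, and represent $h$ by matrices between $0$ and $1$. There is $\nu_N$ such that the following hold for $\nu\ge\nu_N$. The bound $|H|\le(D+1)k'$ is valid. The matrices $h$ and $v$ are within $1/N$ of matrices of width at most $\nu w$. The matrix $h^2-h$ and the errors in the two relations for $v$ are within $1/N$ of matrices of rank at most $\nu\epsilon$.

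Take $\nu_N$ strictly increasing, and use the data constructed for $N$ when $\nu_N\le\nu<\nu_{N+1}$. The resulting sequences satisfy \eqref{absorb} for $(\nu w,\nu\epsilon)$, with a number of copies of $H$ that tends to infinity. For a fixed $N$, move the surplus copies into $E$.
\end{proof}

\subsection{Equivalence After Adding Coordinates}
We use the $K$-theory of real $C^*$-algebras \cite{Sch}. The functors $KO_i$ are homotopy invariant and $8$-periodic, commute with inductive limits, and have long exact and Mayer--Vietoris sequences. Also, $KO_i(C_0(\mathbb R^l,B))=KO_{i+l}(B)$.

For unital $B$, the groups $KO_{-1}(B)$, $KO_{-2}(B)$ and $KO_{-3}(B)$ consist of stable homotopy classes of, respectively, symmetric unitary matrices over $B\otimes\mathbb C$, skew-adjoint unitary matrices over $B\otimes\mathbb H$, and unitary matrices over $B\otimes\mathbb H$ \cite{BL}. Here $\mathbb H$ denotes the quaternions.

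\begin{lemma}\label{vanish}
If $B$ is a quotient of a bounded product of real matrix algebras, then $KO_{-j}(B)=0$ for $j=1,2,3$.
\end{lemma}
\begin{proof}
Lift a representing unitary to a bounded family of complex symmetric, quaternionic skew-adjoint, or quaternionic matrices. Takagi's factorization, the spectral theorem and the singular value decomposition write these as
\[
U\Sigma U\T,\qquad U\,{\rm i}\Sigma\,U^*,\qquad U\Sigma W^*,
\]
with $U,W$ unitary and $\Sigma\succeq0$ real diagonal. In the quotient $\Sigma$ becomes $1$. Each $U$ and $W$ is the exponential of a skew-adjoint matrix of norm at most $\pi$. Scaling these exponents deforms the representative, within its symmetry class, to the neutral element $1$, ${\rm i}$ or $1$.
\end{proof}

\begin{lemma}\label{mv}
Let $A\subset B$ be unital real $C^*$-algebras, where $A=I_0+\dots+I_D$ is a sum of closed ideals. For nonempty $S\subset\{0,\dots,D\}$ put $I_S=\bigcap_{j\in S}I_j$. Suppose that $C^*$-subalgebras $B_S\subset B$ satisfy $I_S\subset B_S\subset B_{S'}$ for $\emptyset\ne S'\subset S$, and
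\[
KO_{1-|S|}(B_S)=0\quad\text{for }|S|\ge2.
\]
Then the image of $KO_0(A)$ in $KO_0(B)$ lies in the sum of the images of the groups $KO_0(B_{\{j\}})$.
\end{lemma}
\begin{proof}
Put $B_\emptyset=B$ and $I_\emptyset=A$. For $t\in[0,1]^{D+1}$ let $S(t)=\{j:t_j=1\}$. Let $\mathcal F$ be the algebra of continuous functions $f$ on the cube such that $f(t)\in B_{S(t)}$, and $f(t)=0$ whenever some $t_j=0$. Define $\mathcal F'\subset\mathcal F$ in the same way from the $I_S$.

The functions in $\mathcal F'$ with values in $I_j$ form an ideal. These ideals sum to $\mathcal F'$, because $1\in\sum_jI_j$. Any intersection of them that involves the index $j$ is contracted to zero by scaling $t_j$. Repeated use of the Mayer--Vietoris sequence gives $KO_*(\mathcal F')=0$.

Let $\mathcal F_l\subset\mathcal F$ be the ideal of functions that vanish where $|S(t)|>l$. Then $KO_{-D-1}(\mathcal F_0)=KO_0(B)$ and $\mathcal F_{D+1}=\mathcal F$. Restriction to faces gives
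\[
\mathcal F_l/\mathcal F_{l-1}\cong\bigoplus_{|S|=l}C_0\big((0,1)^{D+1-l},B_S\big).
\]
It is onto, because a function on the face indexed by $S$ extends after multiplication by $\prod_{j\in S}t_j$. We obtain exact sequences
\[
\bigoplus_{|S|=l}KO_{1-l}(B_S)\to KO_{-D-1}(\mathcal F_{l-1})\to KO_{-D-1}(\mathcal F_l).
\]
The second map is injective for $l\ge2$. A class coming from $KO_0(A)$ becomes zero in $\mathcal F$, since it passes through $\mathcal F'$. Hence it is already zero in $\mathcal F_1$. For $l=1$, the first map is on each summand the boundary map of a mapping cone. Up to sign, this is the map induced by $B_{\{j\}}\subset B$.
\end{proof}

From now on, put $\sigma=0$ if $D\le3$, and $\sigma=1$ otherwise.

\begin{lemma}\label{stab}
Let $h$ be a quasi-projection on $H$ for $(w,\epsilon)$. Let $\rho/w\to\infty$, and put
\[
\epsilon'=\epsilon+\sigma|H|(w/\rho)^4.
\]
There are an integer $N\ge1$, independent of $\nu$, and a module $E$ such that $h\oplus1_H^{\oplus N}\sim1_E$ for $(\rho,\epsilon')$.
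\end{lemma}
\begin{proof}
\textit{Step 1: a partition.} Take $X_0,\dots,X_D$ at scale $10\rho$, and independent uniform $t_0,\dots,t_D\in[0,\rho]$. Put $x\in H$ into $Y_j$ if $j$ is the least index with $d(x,X_j)\le t_j$. For nonempty $S$ and integers $l\ge1$, let
\[
Y_{S,l}=\{x\in H:\ d(x,Y_j)\le lw\text{ for all }j\in S\}.
\]
Let $Z_l$ be the union of the $Y_{S,l}$ with $|S|=5$. It is empty if $D\le3$.

Suppose that $x\in Y_{S,l}$ and $j\in S\setminus\{\max S\}$. Then $x$ is within $lw$ of some $y\in Y_j$ and some $y'\in Y_{\max S}$, and $d(y,X_j)\le t_j<d(y',X_j)$. Thus $|d(x,X_j)-t_j|\le lw$. By independence,
\[
\mathbb E|Z_l|\le\binom{D+1}{5}\Big(\frac{2lw}{\rho}\Big)^4|H|.
\]
Fix thresholds for which $\sum_ll^{-6}|Z_l|$ is at most its mean. Then $|Z_l|=O(\epsilon')$ for every fixed $l$.

\textit{Step 2: the algebras.} Work in the quotient of all operators on $H$ by the $\epsilon'$-negligible ones. Let $A\subset B$ be the images of the $w$-local and the $\rho$-local operators. Let $I_j$ be the closed ideal of $A$ generated by the coordinate projection onto $Y_j$. These ideals sum to $A$.

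Fix $l$, so that $lw\le\rho$ for large $\nu$. For each $j\in S$, an element of $Y_{S,l}$ lies within $2\rho$ of exactly one cell of $X_j$. Put two elements in the same block if these cells agree for all $j\in S$. The blocks have diameter $O(\rho)$ and mutual distances greater than $6\rho$. Let $B_{S,l}$ be the image of all block diagonal operators supported on $Y_{S,l}$, and let $B_S$ be the closure of the increasing union $\bigcup_lB_{S,l}$. Then $B_S\subset B_{S'}\subset B$ for $\emptyset\ne S'\subset S$.

An element of $I_j$ is a limit of operators of width $O(w)$, each supported on some $Y_{\{j\},l}$. A product of such operators over $j\in S$ has width $O(w)$ and is supported on some $Y_{S,l}$, so it is block diagonal. Since an intersection of closed ideals equals their product, $I_S\subset B_S$.

For $2\le|S|\le4$, Lemma \ref{vanish} and continuity give $KO_{1-|S|}(B_S)=0$. For $|S|\ge5$ we have $B_S=0$, by the bound on $|Z_l|$.

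\textit{Step 3: the equivalence.} By Lemma \ref{mv}, the class $[h]\in KO_0(B)$ is a sum of differences of classes of projections over algebras $B_{\{j\},l}$. Each such projection lifts to a block diagonal projection on finitely many copies of $H$: take the spectral projection above $1/2$ of a symmetric block diagonal lift. Using $-[p]=[1-p]-[1]$, we obtain
\[
[h]+N_1[1_H]=[p],
\]
where $p$ is a finite direct sum of block diagonal projections. By the definition of $KO_0$, there is $N_2\ge1$ with
\[
h\oplus1_H^{\oplus(N_1+N_2)}\sim p\oplus1_H^{\oplus N_2}.
\]
Choose an orthonormal basis of the range of $p$ in each block. The blocks have diameter $O(\rho)$, so the right-hand side is equivalent to the identity of a module.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Suppose that the theorem fails for some $D,K,\delta$. Then for each $\nu$ there are a graph and parameters $k$, $\gamma$ and $r\ge\nu^{10}/\gamma$ such that
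\begin{equation}\label{contra}
m_k(r,1+\delta)>k+\nu^{10}b,\qquad b=\Delta+\frac{\sigma k}{(\gamma r)^4},
\end{equation}
where $\Delta=\Delta_k(\gamma)$.

Let $\phi(\xi)$ equal $1$ for $|\xi|\le\xi_k$, equal $0$ for $|\xi|\ge\xi_k+\gamma$, and be linear in between. Put $g=\phi(\sqrt{{\bf L}/\lambda_n})$. By Jackson's theorem, $\phi$ is approximated within any $\eta\in(0,1)$ on $[-1,1]$ by an even polynomial of degree $O(1/(\gamma\eta))$. This gives an approximation of $g$ by a polynomial in ${\bf L}$, whose width is at most its degree. Also, $g$ has rank $k+\Delta$, and $g^2-g$ has rank at most $\Delta$. So $g$ is a quasi-projection for $(1/\gamma,\Delta)$.

Apply Lemma \ref{split} with $k'=k+\Delta$. Then apply Lemma \ref{stab} to the resulting $h$, with the pair $(\nu/\gamma,\nu\Delta)$ and with $\rho=r/\nu$. This is allowed because $\gamma r/\nu^2\to\infty$. We have
\[
\epsilon'=\nu\Delta+\frac{\sigma|H|\nu^8}{(\gamma r)^4}=O(\nu^8b).
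\]
Use the integer $N$ of Lemma \ref{stab} in \eqref{absorb}. It follows that $g\sim1_E$ for $(\rho,\epsilon')$ and some module $E$. Let $v$ implement this equivalence. Since $1_E\equiv vgv\T$,
\[
|E|\le k+\Delta+O(\epsilon').
\]

It remains to correct the negligible error. Fix a small $\eta>0$. The operator $a=|g-v\T v|$ is local and negligible for $(\rho,\epsilon')$. Lemma \ref{cover} gives a local $T$ with $O(\epsilon')$ columns and $TT\T\succeq a-\eta$. Stack $v$ and $T\T$ into one operator $\Theta$, so that $\Theta\T\Theta\succeq g-\eta$. The local contraction
\[
\Psi_0=\Theta(\Theta\T\Theta+2\eta)^{-1/2}
\]
satisfies
\[
\Psi_0\T\Psi_0=1-2\eta(\Theta\T\Theta+2\eta)^{-1}\succeq1-2\eta(g+\eta)^{-1}.
\]
Since $g{\bf P}={\bf P}$, we get ${\bf P}\Psi_0\T\Psi_0{\bf P}\succeq(1-2\eta){\bf P}$.

Approximate $\Psi_0$ within $\eta$ by an operator of width $O(\rho)=o(r)$, and rescale. If $\eta$ is small in terms of $\delta$, then for large $\nu$ the result is a $(1+\delta)$-stable matrix of radius $r$. It has at most $k+O(\nu^8b)$ rows, which contradicts \eqref{contra}.
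\end{proof}

\subsection{Graphs with a Nonzero Index}
We now return to individual matrices. Let $M_0$ be either $\mathbb R^4/\mathbb Z^4$ or a closed oriented hyperbolic $4$-manifold. Let $M$ run through finite connected covers of $M_0$ with injectivity radius tending to infinity. In the flat case we take $\mathbb R^4/N\mathbb Z^4$. In the hyperbolic case such covers exist by residual finiteness. Below, $c$ and $C$ are positive constants depending only on $M_0$.

Fix anticommuting Hermitian involutions $\Gamma_1,\dots,\Gamma_5$ on $\mathbb C^4$. Let $z\in M$, and let $\rho$ be at most the injectivity radius. For $x\in B(z,\rho)$, let $u(x)\in S^3$ be the direction from $z$ to $x$, with $u(z)$ arbitrary. Put $\vartheta(x)=\vartheta_0(d(z,x)/\rho)$, where $\vartheta_0$ is a fixed smooth nondecreasing function equal to $0$ near $0$ and to $\pi$ on $[1/2,\infty)$. Define
\begin{equation}\label{F}
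F=\sin\vartheta\sum_{a=1}^4u_a\Gamma_a+\cos\vartheta\,\Gamma_5 .
\end{equation}
This is a $C/\rho$-Lipschitz field of traceless involutions, equal to $-\Gamma_5$ outside $B(z,\rho/2)$. It acts on $\mathbb C^4$-valued vectors on any module over $M$. For a projection $Q$ on such a module, let $\ind Q$ be the number of positive eigenvalues of $QFQ$ minus the number of negative ones. Tensor factors of the identity are omitted.

\begin{lemma}\label{graph}
For each $M$ there are a connected unweighted graph of degree at most $C$, with vertices located in $M$, and a bandwidth $k$ such that
\[
c\vol M\le k\le n\le C\vol M,\qquad\lambda_{k+1}-\lambda_k\ge c.
\]
The location map is a quasi-isometry with uniform constants. Moreover, $\ind{\bf P}\ne0$ for all $z$ and all admissible $\rho\ge C$.
\end{lemma}
\begin{proof}
\textit{Step 1: a finite matrix.} Let $\mathsf D={\rm d}+{\rm d}^*$ act on differential forms on $M$, and let $\tau$ be the signature involution. In dimension four both are real, and they anticommute. The compact operator $R=(\mathsf D+\tau)^{-1}$ satisfies $\tau R+R\tau=2R^2$. Hence
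\[
p_0=(1-\tau)/2,\qquad p=p_0+R
\]
are orthogonal projections. Put $\eta=1/100$.

Lift a fixed smooth triangulation of $M_0$ to $M$. On each $4$-simplex, take the span of the Neumann eigenforms of $\|\nabla\omega\|^2$ with eigenvalue at most a large constant. Let $\Pi$ project onto the sum of these spaces. It commutes with $\tau$, since $\tau$ is parallel. The Weitzenb\"ock formula gives $\|\nabla\omega\|\le C\|(\mathsf D+\tau)\omega\|$. So the constant can be chosen, independently of $M$, to give $\|(1-\Pi)R\|\le\eta$.

Choose an orthonormal basis on each simplex, located at one point of that simplex. This gives a module $X$ of size comparable to $\vol M$. By finite propagation speed for $\mathsf D$, the operator $R=(\mathsf D+\tau)(1+\mathsf D^2)^{-1}$ is within $\eta$ of a real symmetric operator $R_0$ of propagation at most $C$.

The matrix of $\Pi(p_0+R_0)\Pi$ has boundedly many nonzero entries in each row. Round them to multiples of $2/N_0$, for a large fixed integer $N_0$. We obtain a symmetric matrix $A$ on $X$ of width at most $C$ with $\|p-A\oplus p_0\|\le4\eta$, where the second summand acts on $\ker\Pi$. The spectrum of $A$ lies within $4\eta$ of $\{0,1\}$. Let $P_A$ be its spectral projection above $1/2$, and put $\tilde p=P_A\oplus p_0$. Then $\|\tilde p-p\|\le8\eta$.

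\textit{Step 2: its index.} We use the index of a pair of projections with compact difference \cite{ASS}. It is constant along norm-continuous paths of such pairs, is additive over orthogonal decompositions, and equals the difference of the ranks in finite dimension.

Let $E_\pm=(1\pm F)/2$. The operator $\mathsf D'=(\mathsf D+F\mathsf DF)/2$ is the direct sum of the signature operators twisted by the bundles $E_\pm$, and $\|\mathsf D'-\mathsf D\|\le C/\rho$. So the projection $p'=p_0+(\mathsf D'+\tau)^{-1}$ commutes with $F$ and is within $C/\rho$ of $p$.

On an eigenspace of $\mathsf D'^2$ in the range of $E_\pm$, the trace of $p'-p_0$ is zero, except on the kernel, where it is the trace of $\tau$. Thus the index $i_\pm$ of the pair $(p'E_\pm,p_0E_\pm)$ is the twisted signature. The twisted signature theorem \cite[Ch.~III, \S13]{LM} gives
\[
i_\pm=2\operatorname{sign}(M)+4\int_M\operatorname{ch}_2(E_\pm),
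\]
where $\operatorname{ch}_2$ is the degree-four part of the Chern character. The bundles $E_\pm$ are pullbacks of the half-spinor bundles of $S^4$ under a map of degree $\pm1$. The two integrals are therefore $1$ and $-1$ in some order, and $|i_+-i_-|=8$.

Let $\hat E_\pm$ be obtained by freezing $E_\pm$ at the chosen point of each simplex. These projections commute with $\Pi$ and $p_0$. For large $\rho$,
\[
\|\tilde p\hat E_\pm\tilde p-p'E_\pm\|\le16\eta+C/\rho<1/4.
\]
Let $q_\pm$ be the spectral projection of $\tilde p\hat E_\pm\tilde p$ above $1/2$. Linear interpolation, followed by taking spectral projections, joins $(p'E_\pm,p_0E_\pm)$ to $(q_\pm,p_0\hat E_\pm)$ through pairs with compact difference. The last two projections agree on $\ker\Pi$. Hence $i_\pm$ is the number of positive eigenvalues of $\pm P_AFP_A$, minus $2\operatorname{rank}(p_0\Pi)$. Subtracting gives $|\ind P_A|=8$.

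\textit{Step 3: a graph.} Take two vertices $x^+,x^-$ for each $x\in X$, both at the location of $x$. Fix a constant $C_1$ that exceeds the width of $A$ and twice the diameter of every simplex. For distinct $x,y$ at distance at most $C_1$, give $x^\pm y^\pm$ the weight $N_0(2+A_{xy})$ and give $x^\pm y^\mp$ the weight $2N_0$. Let $d_x$ be the total weight at $x^+$ so far. For a large even constant $\mu$, give $x^+x^-$ the weight $(\mu-N_0A_{xx}-d_x)/2$. All weights are positive integers, at most $\mu$.

On signals that are odd under $x^+\leftrightarrow x^-$, the Laplacian is $\mu-N_0A$. On even signals, its norm is at most $2\max_xd_x\le\mu-2N_0$.

Now replace each vertex by a clique of size $2\mu$, and each edge of weight $j$ by a $j$-regular bipartite graph between the two cliques. The Laplacian is unchanged on signals that are constant on cliques, and it is at least $2\mu$ on their orthogonal complement. So the spectrum has a gap of length at least $0.9N_0$ around $\mu-N_0/2$.

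Let $k$ count the eigenvalues below this gap. The band is the sum of the even signals and a copy of the range of $P_A$. Therefore
\[
\ind{\bf P}=\ind1_X+\ind P_A=\ind P_A\ne0.
\]
Adjacent vertices have locations within $C_1$, and vertices in touching simplices are at bounded geodesic distance. This gives connectedness and the quasi-isometry.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
Use the graphs of Lemma \ref{graph}. Their gap and degree bounds give $\Delta_k(\gamma)=0$ for a constant $\gamma$. The flat tori are $(4,K)$-spaces with a uniform $K$, by the usual cover with neighborhoods of the faces of a cubical grid. This passes to the graphs through the quasi-isometry at scales $s\ge1$, and single vertices serve as cells for $s<1$.

We need a multiplier bound. Let $\Lambda_b$ be the $4b$-periodic triangle wave with $\Lambda_b(t)=t$ on $[-b,b]$. The absolute values of its Fourier coefficients sum to $b$. For a real function $\phi$, multiplying the entries of a matrix by $e^{{\rm i}s(\phi(x)-\phi(y))}$ preserves its norm. Hence entrywise multiplication by $\Lambda_b(\phi(x)-\phi(y))$ has norm at most $b$.

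Let ${\bf\Psi}$ be $\kappa$-stable, with radius $r$ and $m$ rows. Locate each row at the center of its ball, so that ${\bf\Psi}$ has width at most $Cr$ in $M$. The multiplier bound with $b=Cr\Lip\phi$ gives $\|\phi{\bf\Psi}-{\bf\Psi}\phi\|\le C\kappa r\Lip\phi$. The gap and the resolvent formula give $\|[{\bf P},\phi]\|\le C\Lip\phi$.

Put $W={\bf\Psi P}$. Its pseudoinverse satisfies $\|W^+\|\le1$, and the projection $Q=1-WW^+$ has trace $m-k$. Since $Q\phi(1-Q)=Q(\phi W-W\phi)W^+$,
\begin{equation}\label{comm}
\|[Q,\phi]\|\le\|\phi W-W\phi\|\le C\kappa r\Lip\phi .
\end{equation}

Take $\rho\ge C\kappa r$ so large that $[{\bf P},F]$, $[Q,F]$ and $FW-WF$ have norm at most $1/4$. On the range of ${\bf P}$, the Hermitian matrix ${\bf P}F{\bf P}$ has no eigenvalue in $[-1/2,1/2]$, and
\[
W^+FW-{\bf P}F{\bf P}=W^+(FW-WF){\bf P}.
\]
So no eigenvalue crosses the imaginary axis along the segment joining these two matrices. The matrix $W^+FW$ is similar to the compression of $F$ to the range of $W$. Hence $\ind(1-Q)=\ind{\bf P}$.

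Also, $QFQ+(1-Q)F(1-Q)$ is within $1/4$ of the traceless involution $F$. Thus
\begin{equation}\label{opp}
\ind Q=-\ind{\bf P}\ne0\quad\text{for every }z\in M.
\end{equation}

(i) Let $M$ be flat and take $\rho=C\kappa r$. This is admissible when $\kappa r\le ck^{1/4}$. On the range of $Q$, the matrix $-Q\Gamma_5Q$ is a traceless involution. So \eqref{opp} forces $\|Q(F+\Gamma_5)Q\|\ge1$. Since $F+\Gamma_5$ has norm at most two and is supported in $B(z,\rho)$,
\[
\sum_{x\in B(z,\rho)}Q_{xx}\ge1/2.
\]
Integrating over $z$ gives $C\rho^4(m-k)\ge\vol M$, which proves (i).

(ii) Let $M$ be hyperbolic, $\kappa=2$ and $\eta=1/100$. The spectrum of $WW\T$ lies in $\{0\}\cup[1,4]$. Approximate $Q$ by a fixed polynomial in $WW\T$, and then ${\bf P}$ by a fixed polynomial in ${\bf L}$. This gives $Q_0$ of width at most $Cr$ with $\|Q-Q_0\|\le\eta$. Take $\rho$ to be a large constant multiple of $r$, which is admissible for all but finitely many $M$.

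Replace $\vartheta$ in \eqref{F} by $(1-t)\vartheta+t\pi$. This deforms $F$ through involutions $F_t$ to $-\Gamma_5$. By \eqref{opp}, some $QF_tQ$ is singular on the range of $Q$, so $\|[Q,F_t]\|\ge1$. Let $\chi:M\to[0,1]$ be a $4/\rho$-Lipschitz cutoff that equals $1$ on $B(z,\rho/2)$ and vanishes outside $B(z,3\rho/4)$. By \eqref{comm},
\[
1\le\sum_{a=1}^4\|[Q,\chi u_a]\|+Cr/\rho.
\]
Hence $\|[Q,\phi]\|\ge1/8$ for some $\phi=\chi u_a$.

Put $\psi(x,y)=s-\Lambda_\eta(s)$ with $s=\phi(x)-\phi(y)$, and write $\circ$ for the entrywise product. Multiplication by $\psi$ has norm at most $3$, and $\psi=0$ when $|s|\le\eta$. Outside $B(z,\rho/8)$, the gradient of $\phi$ is at most $C/\rho$. So $Q_0\circ\psi$ is supported on $\mathcal B\times\mathcal B$, where $\mathcal B=B(z,\rho/4)$. Therefore
\begin{align*}
1/8&\le2\eta+\eta(1+\eta)+\|Q_0\circ\psi\|\\
&\le7\eta+\|(Q\circ\psi)|_{\mathcal B\times\mathcal B}\|.
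\end{align*}
Bounding the last norm by the Frobenius norm, we get $\sum Q_{xy}^2\ge c$. The sum runs over the pairs $x,y\in\mathcal B$ that subtend an angle greater than $\eta$ at $z$.

In hyperbolic space, a geodesic segment at distance $s$ from $z$ subtends an angle at most $\pi/\sinh s$. So a given pair is counted only when $z$ is within a bounded distance of the segment $[x,y]$, whose length is at most $\rho/2$. These points $z$ have volume at most $C\rho$. Integrating over $z$ yields
\[
c\vol M\le C\rho\sum_{x,y}Q_{xy}^2=C\rho\,(m-k),
\]
which proves (ii).
\end{proof}

\end{document}
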